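# The Total Length of the Augmenting Paths in Weighted Matroid Intersection

Claude

*Autonomous unpublished manuscript*

## Abstract

Lawler's weighted matroid intersection algorithm, as analysed by Krogdahl, passes through a heaviest intersection of each size. We determine how many element changes such a sequence needs in the worst case, when no intersection has more than $r$ elements.

For integer weights from $0$ to $U\ge1$, and a sequence that stops on reaching maximum weight, the number is exactly $r^2-s(s-1)$, where $s=\max(1,\,r+1-\lceil U/2\rceil)$. If the sequence continues to maximum cardinality and $U\le r$, the number is $\Theta(r\sqrt{rU})$. For arbitrary nonnegative weights and an allowed relative error $\varepsilon$, with $r^{-2}\le\varepsilon\le1/576$, the two numbers become $\Theta(r/\sqrt\varepsilon)$ and $\Theta((r/\sqrt\varepsilon)\log(2r\sqrt\varepsilon))$. All four lower bounds hold for matchings in forests.

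Assuming the $k$-cycle hypothesis, we also show that $3/2$ is the best time exponent, in the number of edges, for finding the optimal matching weights of all sizes in a bipartite graph with weights 0 and 1.

**Keywords:** weighted matroids, intersection algorithms, augmenting paths, concavity, lower bounds.

## 1. Introduction

Krogdahl [1] proves that one alternating path leads from a heaviest intersection of size $k$ to one of size $k+1$, and that the optimal weights are concave in $k$. The path may have $2k+1$ nodes, so a whole run may make $r^2$ changes. We ask how far this can be reduced by choosing the paths well, by restricting the weights, or by accepting a small error. With the parameter ranges given in the abstract, the answers are these:

| | up to maximum weight | up to maximum cardinality |
|---|---|---|
| exact, weights $0,\dots,U$ | $r^2-s(s-1)$ | $\Theta(r\sqrt{rU})$ |
| relative error $\varepsilon$ | $\Theta(r/\sqrt\varepsilon)$ | $\Theta((r/\sqrt\varepsilon)\log(2r\sqrt\varepsilon))$ |

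The upper bounds hold for all pairs of matroids and use only Krogdahl's augmentations. The lower bounds hold for every sequence of intersections, however it is produced.

Without weights, Cunningham [2] showed that shortest augmenting paths have total length $O(r\log r)$. By our results no choice of paths extends this to weights 0 and 1, where the right order for a run to maximum cardinality is $r^{3/2}$. Scaling algorithms [3, 4] avoid the question, since they do not visit an optimum of each size. Huang, Kakimura and Kamiyama [5] reduce the maximum weight problem to $U$ unweighted ones, which suggests the order of the first entry, though not its value.

For approximate sequences, the ratio $1/\sqrt2$ is attainable for every size bound without removing any element [6, 7]. For ratio $1-\varepsilon$, changing to a new optimum whenever the size bound has grown by a factor $1+\varepsilon$ gives $O(r/\varepsilon)$ changes. We improve this to $O(r/\sqrt\varepsilon)$, which is best possible.

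The last section treats the time needed to find the optimal weights of all sizes, a problem studied for assignments in [8]. We know of no earlier source for the bounds in the table or for our time lower bound. Borrowed techniques are credited where they are used.

## 2. Chains of Intersections

We follow the terminology of [1]. Two matroids without loops are given on a finite set with weights $w$. An *intersection* is a set independent in both. It is *$k$-maximal* if it has $k$ elements and the greatest weight among intersections of that size. We call this weight $f(k)$, and we call $g_k=f(k)-f(k-1)$ the $k$-th *gain*.

Let $r$ be the greatest size of an intersection, and let $r^*$ be the least size of a maximum weight intersection. In worst case statements, $r$ is an upper bound on the greatest size.

A *W-path* $P$ is an augmenting path in the bordergraph, or exchange graph, of an intersection $I$. We write $|P|$ for its number of nodes, $P(I)$ for the symmetric difference $I\triangle P$, and $w(P)$ for $w(P(I))-w(I)$. The path is *usable* if $P(I)$ is an intersection. We need two results of [1], both valid for all real weights.

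**(K1)** If $I$ is $k$-maximal, then a W-path exists exactly when $k<r$. If $P$ is a heaviest W-path, with fewest nodes among these, then $P(I)$ is a $(k+1)$-maximal intersection. (Theorems 6–8 and 10 of [1].)

**(K2)** The gains satisfy $g_1\ge g_2\ge\dots\ge g_r$. (Theorem 14 of [1].)

Thus the positive gains are exactly the first $r^*$.

A *chain* is a sequence $I_0,\dots,I_K$ of intersections with $|I_k|=k$. The sets need not be nested. The *length* of the chain is $\sum_k|I_{k-1}\triangle I_k|$. The chain is *short* if $K=r^*$ and *full* if $K=r$. It is *exact* if every $I_k$ is $k$-maximal, and it is an *$\varepsilon$-chain* if $w(I_k)\ge(1-\varepsilon)f(k)$ for every $k$.

In our examples the elements are the edges of a bipartite graph. Each side defines a partition matroid, and the intersections are the matchings.

## 3. Passing from One Optimum to Another

Our first theorem says that any number of augmentations can be made with no element changed twice, provided we only need to stay above a chord of $f$.

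**Theorem 1.** Let $I_k$ be $k$-maximal, and let $k<l\le r$. There are intersections $I_{k+1},\dots,I_l$, each obtained from its predecessor by a usable W-path, such that:

A: the paths have at most $k+l$ nodes in total;

B: $w(I_j)\ge f(k)+\frac{j-k}{l-k}(f(l)-f(k))$ for all $j$, so that $I_l$ is $l$-maximal;

C: if the weights are integers and $g_{k+1}-g_l\le1$, then every $I_j$ is $j$-maximal.

**Proof.** Fix an $l$-maximal intersection $J$. Say that $H$ lies *between* $I_j$ and $J$ if $I_j\cap J\subseteq H\subseteq I_j\cup J$. We maintain the condition that $I_j$ is heaviest among the intersections of size $j$ between $I_j$ and $J$. This holds for $j=k$.

Given $I_j$ with $j<l$, contract $I_j\cap J$ in both matroids and delete everything outside $I_j\cup J$. No loops arise, and the intersections of the two minors correspond to the intersections between $I_j$ and $J$. The bordergraph of $I_j-J$ in the minors is the subgraph induced by $I_j\triangle J$ in the bordergraph of $I_j$. An element of $J-I_j$ is spanned in a minor exactly when it was spanned in the original matroid. So W-paths of the minors are W-paths of the original pair.

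By (K1), one of these paths gives a set $I_{j+1}$ which is heaviest among the intersections of size $j+1$ between $I_j$ and $J$. Every set between $I_{j+1}$ and $J$ also lies between $I_j$ and $J$, so our condition is maintained. The step reduces $|I_j\triangle J|$ by the number of nodes of the path. Since $|I_k\triangle J|\le k+l$, part A follows.

Applying (K2) to the minors gives
$$w(I_{j+1})-w(I_j)\ \ge\ \frac{f(l)-w(I_j)}{l-j}.\tag{1}$$
Equivalently, $f(l)-w(I_{j+1})\le\frac{l-j-1}{l-j}(f(l)-w(I_j))$, and induction gives B.

For C, suppose $w(I_j)=f(j)$. The right side of (1) is then the mean of $g_{j+1},\dots,g_l$, which is strictly greater than $g_{j+1}-1$. The left side is an integer, and is therefore at least $g_{j+1}$. ∎

## 4. Exact Short Chains

The example in the next proof is a path which grows at both ends. This is the familiar bad case for maintaining a matching while edges arrive, and we let the weights impose the order of arrival.

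**Theorem 2.** Let $r,U\ge1$ and $s=\max(1,\,r+1-\lceil U/2\rceil)$. If the weights are integers from $0$ to $U$, there is an exact short chain of length at most $r^2-s(s-1)$. There is such a weighting of the path on $2r$ vertices for which no exact short chain of matchings has smaller length.

**Proof.** Group the positive gains by the pairs of values $\{1,2\},\{3,4\},\dots$. By (K2) this divides the first $r^*$ steps into $d$ intervals, where
$$d\le\min(r,\lceil U/2\rceil)=r+1-s.$$
Let the intervals end at the sizes $k_1<\dots<k_d\le r$. Applying parts A and C of Theorem 1 to each interval in turn gives an exact chain of length at most
$$k_d+2(k_1+\dots+k_{d-1})\ \le\ r+2\sum_{k=s}^{r-1}k\ =\ r^2-s(s-1).$$

For the example, give the middle $2s$ vertices of the path the *price* $c(x)=0$. On either side, give the remaining vertices the prices $1,2,\dots,r-s$, counted outwards. Give the edge $xy$ the weight $U-c(x)-c(y)$. These weights are positive, since $2(r-s)\le U-1$.

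A matching with $k$ edges weighs $kU$ minus the total price of the vertices it covers. For $k\ge s$, the only $k$-maximal matching is therefore the perfect matching of the middle $2k$ vertices. Every gain is at least $U-2(r-s)>0$, so $r^*=r$. Two consecutive ones among these matchings are disjoint. Hence every exact short chain has length at least
$$s+\sum_{k=s}^{r-1}(2k+1)=r^2-s(s-1).\qquad∎$$

## 5. Shortest Heaviest Paths

The algorithm of [1] allows any heaviest W-path that has no shortcut of the same weight. This permits total length $r^2$ even when all weights are 1, since the algorithm may follow the perfect matchings of the middle $2,4,6,\dots$ vertices of a path. We now show that it does much better if it prefers short paths.

For an intersection $I$ and a number $\eta>0$, let $w_I$ equal $w+\eta$ on $I$ and $w-\eta$ outside $I$. Then
$$w_I(J)-w_I(I)=w(J)-w(I)-\eta|I\triangle J|,\tag{2}$$
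and a W-path of $I$ has $w_I$-weight $w(P)-\eta|P|$.

**Theorem 3.** Let the weights be integers from $0$ to $U\ge1$. Then the gains take at most $1+\sqrt{2rU}$ different values. If we start from the empty set and always use a heaviest W-path with fewest nodes, the resulting exact full chain has length at most $8r\sqrt{rU}$.

**Proof.** No gain exceeds $g_1\le U$. Let $a_j$ be the number of gains equal to $U-j$. Then
$$\sum_{j\ge0}ja_j=rU-f(r)\le rU.\tag{3}$$
If $d$ different values occur, then $d(d-1)/2\le rU$. This gives the first statement.

Consider a step from $I$ along $P$, with gain $g$. Suppose that $a$ steps with this gain remain, the present one included. Let $J$ be $(|I|+a)$-maximal, so that $w(J)-w(I)=ag$.

Take $\eta=1/(2r)$. By (2), $I$ is $|I|$-maximal for $w_I$. Every W-path has fewer than $2r$ nodes, so the heaviest paths for $w_I$ are exactly the heaviest paths for $w$ with fewest nodes. Applying (K1) and (K2) to $w_I$ gives
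$$g-\eta|P|\ \ge\ \frac{ag-\eta|I\triangle J|}{a}.$$
Thus $|P|\le2r/a$, which is the weighted form of Cunningham's estimate [2]. The length of the chain is at most $2r\sum_jH(a_j)$, where $H(a)=1+\frac12+\dots+\frac1a$ and $H(0)=0$.

Put $D=\lceil\sqrt{rU}\rceil$. For $j\ge D$ we have $H(a_j)\le ja_j/D$. For $1\le j<D$, the inequalities $H(a)\le1+\ln a$ and $1+\ln x\le x$ give
$$H(a_j)\le\ln(D/j)+ja_j/D,$$
and this also holds when $a_j=0$. Since $\sum_{j=1}^{D}\ln(D/j)=\ln(D^D/D!)\le D$, it follows from (3) that
$$\sum_{j\ge1}H(a_j)\le D+rU/D\le2\sqrt{rU}+1.$$
Finally $H(a_0)\le H(r)\le2\sqrt r-1$. The whole sum is at most $4\sqrt{rU}$. ∎

## 6. Prices and Tails

To match this bound we must imitate large prices with small weights.

Let $G$ be a bipartite graph, called the *core*, with nonnegative integer prices $c(x)$ on its vertices. For $\mu>0$ and a matching $M$ of $G$, put
$$\Phi_\mu(M)=\sum_{x\text{ covered by }M}\Big(\frac\mu2-\min(c(x),\mu)\Big).$$

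We form a weighted bipartite graph $G^U$ as follows. The core edges get weight 0. At each core vertex $x$ we attach a *tail*, which is a new path with $2\ell(x)$ edges, where $\ell(x)=\lceil c(x)/U\rceil$. Counting from $x$, the odd edges of the tail get integer weights from $0$ to $U$ with sum $c(x)$. The even edges get weight 0. Put
$$\Lambda=\sum_x\ell(x),\qquad A_\mu=\mu\Lambda+\sum_xc(x).$$

**Theorem 4.** If $I$ is a matching of $G^U$ and $M$ is its set of core edges, then
$$w(I)+\mu|I|\le A_\mu+\Phi_\mu(M).$$
Every core matching $M$ which covers only vertices of price at most $\mu$ has an extension $I$ for which equality holds. This extension has $|M|+\Lambda$ edges, and its weight is the total price of the core vertices not covered by $M$.

**Proof.** Each core edge contributes $\mu$ to the left side. The tail at $x$ holds at most $\ell(x)$ edges of $I$, and contributes at most $c(x)+\mu\ell(x)$.

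Suppose that $M$ covers $x$. If the tail still holds $\ell(x)$ edges, they are the even ones, and its contribution falls short of this bound by $c(x)$. If it holds fewer, the contribution falls short by at least $\mu$. This proves the inequality.

For the extension, take the even edges in the tails at covered vertices and the odd edges in all other tails. ∎

**Theorem 5.** For $1\le U\le r$ there is a tree, with integer weights from $0$ to $U$ and no matching larger than $r$, in which every exact full chain has length $\Omega(r\sqrt{rU})$.

**Proof.** We may assume that $r$ is large. Put $b=\lfloor r/2\rfloor$ and $T=\lfloor\sqrt{rU}/8\rfloor$. Let the core be a path whose middle $2b$ vertices have price 0, followed on either side by vertices of prices $1,\dots,T$. Then $G^U$ is a tree, and half its number of vertices is
$$b+T+\Lambda\le b+3T+2T^2/U\le r.$$

For $0\le p<T$ take $\mu=2p+1$. The term of a vertex in $\Phi_\mu$ is positive if its price is at most $p$, and negative otherwise. The only maximizer of $\Phi_\mu$ is therefore the perfect matching $M_p$ of the middle $2(b+p)$ vertices.

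By Theorem 4, the maximum of $w(I)+\mu|I|$ is attained at size $b+p+\Lambda$, and every heaviest matching of that size has core part $M_p$. Since $|M_p\triangle M_{p+1}|>2b$, every exact full chain has length at least $2b(T-1)$. ∎

So the rule of Theorem 3 is optimal in the worst case, up to a constant factor, even against chains chosen with knowledge of all later steps.

## 7. Approximate Chains

We now combine Theorem 1 with the classical fact that the error in approximating a concave function by chords falls with the square of their number.

**Theorem 6.** Let the weights be nonnegative and let $r^{-2}\le\varepsilon\le1$. There is a short $\varepsilon$-chain of length at most $32r/\sqrt\varepsilon$, and a full $\varepsilon$-chain of length $O((r/\sqrt\varepsilon)\log(2r\sqrt\varepsilon))$. In both, every step is a usable W-path.

**Proof.** Put $q=\lceil\varepsilon^{-1/2}\rceil\le r$. Let $\varphi$ be concave, nonnegative and nondecreasing on $\{0,\dots,K\}$, and let $\delta_j=\varphi(j)-\varphi(j-1)$. We divide the steps $1,\dots,K$ into intervals on which the chord is at least $(1-\varepsilon)\varphi$.

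Step 1 is an interval by itself. For each power of two $h<K$, consider the steps $j$ with $h<j\le\min(2h,K)$. They satisfy $0\le\delta_j\le\varphi(h)/h$. If $\varphi(h)=0$, one interval suffices. Otherwise, put two of these steps in the same interval when they agree on both numbers
$$\lceil q(j-h)/h\rceil\qquad\text{and}\qquad\lceil qh\delta_j/\varphi(h)\rceil.$$
Both numbers are monotone in $j$, so we get at most $\min(h,2q)$ intervals.

In an interval of $a$ steps we have $a-1<h/q$, and the increments differ by less than $\varphi(h)/(qh)$. The chord is thus below $\varphi$ by at most
$$(a-1)\frac{\varphi(h)}{qh}\le\frac{\varphi(h)}{q^2}\le\varepsilon\varphi(h).$$
This suffices, since $\varphi\ge\varphi(h)$ on the interval.

For the short chain take $\varphi=f$ and $K=r^*$, and apply parts A and B of Theorem 1 to the intervals in turn. An interval belonging to $h$ costs at most $4h$. The total is at most $1+\sum_h8qh\le16qr\le32r/\sqrt\varepsilon$.

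To continue to size $r$, take $\varphi(x)=f(r-x)$ and $K=r-r^*$. This divides the remaining steps into at most
$$1+\sum_h\min(h,2q)=O(q\log(2r/q))$$
intervals. Apply Theorem 1 to them in order of increasing cardinality. Each costs at most $2r$. ∎

## 8. An Algorithm with Tolls

The chains above are steered towards optima found in advance. If the error is measured against the largest weight, this is unnecessary. It is enough to charge a toll for each node of a path, as in the cost-length of Gabow and Tarjan [3].

Let the weights be real numbers in $[0,U]$, where $U>0$. Let $\varepsilon>0$ and put $\eta=\varepsilon U/2$. Starting from the empty set, repeatedly use a W-path maximizing $w(P)-\eta|P|$, with fewest nodes among these. Stop when no W-path makes this quantity positive.

Call the sets obtained $I_0,\dots,I_K$, and put $I_k=I_K$ for $k>K$. For every integer $k\ge0$, let $F(k)$ be the greatest weight of an intersection with at most $k$ elements. The function $F$ is nondecreasing, and it is concave by (K2).

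**Theorem 7.** The sets $I_k$ are intersections, and $w(I_k)\ge F(k)-\varepsilon Uk$ for all $k$. The total length $L$ of the paths is at most $4r/\sqrt\varepsilon$.

**Proof.** We claim that for $k\le K$ the set $I_k$ is an intersection maximizing $w_{I_k}$ among those with at most $k$ elements. This is clear for $k=0$.

Suppose it holds for some $k<K$. By (K1) and the stopping rule, $I_{k+1}$ is an intersection maximizing $w_{I_k}$ among those with at most $k+1$ elements. For every such intersection $J$, (2) gives
$$w(J)-w(I_{k+1})\le\eta\big(|I_k\triangle J|-|I_k\triangle I_{k+1}|\big)\le\eta|I_{k+1}\triangle J|.$$
This is the claim for $k+1$.

Let $\gamma_k$ be the value of $w(P)-\eta|P|$ for the path leaving $I_k$, and put $\gamma_K=0$. Apply (K2) to $w_{I_k}$. For $k\le K$, $a\ge0$ and every intersection $J$ with $|J|\le k+a$, we obtain
$$w(J)-w(I_k)-\eta|I_k\triangle J|\le a\gamma_k.\tag{4}$$
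Taking $a=0$ shows that $F(k)-w(I_k)\le2\eta k$ for $k\le K$. For larger $k$ the same bound follows from (4) at $I_K$. This proves the statement on the error.

Now fix an integer $a\ge1$, and let $J$ attain $F(k+a)$. Using $w(I_k)\le F(k)$ and the concavity of $F$, we get from (4)
$$\gamma_k\ge F(k+a)-F(k+a-1)-2\eta r/a.$$
Summing over $0\le k<K$ gives
$$w(I_K)-\eta L\ge F(K+a-1)-F(a-1)-2\eta r^2/a.$$
Here $w(I_K)\le F(K+a-1)$ and $F(a-1)\le(a-1)U$. Hence $L\le2(a-1)/\varepsilon+2r^2/a$, and we choose $a=\lceil r\sqrt\varepsilon\rceil$. ∎

## 9. Lower Bounds for Approximate Chains

An approximate chain can afford to be wrong on one growing path, so we use many. For the logarithmic factor we repeatedly join them into longer ones. A related joining of paths gives the logarithmic lower bound for online matching in [9].

**Theorem 8.** Let $r^{-2}\le\varepsilon\le1/576$. There are forests with nonnegative integer weights and no matching larger than $r$, such that:

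A: in the first, every short $\varepsilon$-chain has length $\Omega(r/\sqrt\varepsilon)$, as does every sequence of matchings with $|I_k|\le k$ and $w(I_k)\ge F(k)-\varepsilon Uk$ for all $k\le r$, where $U$ is the largest weight;

B: in the second, every full $\varepsilon$-chain has length $\Omega((r/\sqrt\varepsilon)\log(2r\sqrt\varepsilon))$.

**Proof.** Put $T=\lfloor1/(8\sqrt\varepsilon)\rfloor$. Then $3\le T\le r/8$ and $\varepsilon T^2\le1/64$.

Both cores are built in stages. At each stage the core consists of disjoint paths with the same even number of vertices, called *blocks*. A *growth step* adds one new vertex at each end of every block. We write $V$ for the set of vertices present at a stage.

Consider a stage followed by a growth step, and a matching of the finished core which covers the set $X$. Call the matching *right* on a block if it covers the whole block and neither of its two new neighbours. It then contains the perfect matching of that block. Each vertex of $X\triangle V$ spoils at most one block. Call the matching *close* to the stage if $|X\triangle V|$ is at most a quarter of the number of blocks.

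Suppose one matching is close to such a stage, and another is close to the next stage, which is also followed by a growth step. For at least half the blocks, the first is right on the block and the second is right on its enlargement. They then differ on every edge of the enlargement. We have shown:

(∗) The two matchings differ in at least $|V|/2$ edges, where $V$ belongs to the earlier stage.

*Part A.* Start with $N=\lfloor r/(2T)\rfloor$ blocks, each with $2T$ vertices of price 0. Make $T$ growth steps, giving price $p$ to the vertices added in step $p$. We attach no tails, and we give the edge $xy$ the weight $2T-c(x)-c(y)$. Thus $U=2T$, and a matching has at most $2TN\le r$ edges.

Consider the stage after $p$ steps, where $0\le p<T$. Let $M_p$ be the perfect matching of $V$, which has $k_p=N(T+p)$ edges. A matching $M$ covering $X$ has weight
$$w(M)=(2T-2p-1)|M|+\sum_{x\in X}\big(p+\tfrac12-c(x)\big).$$
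So $|M|\le k_p$ implies
$$w(M)\le w(M_p)-\tfrac12|X\triangle V|.$$
In particular $f(k_p)=F(k_p)=w(M_p)$ and $k_p\le r^*$.

In either version of the statement, the error allowed at $k_p$ is at most $\varepsilon Uk_p\le4\varepsilon T^2N$. This forces $|X\triangle V|\le N/8$, so the matching used at $k_p$ is close to the stage. By (∗), the length is at least $(T-1)TN=\Omega(r/\sqrt\varepsilon)$.

*Part B.* Let $S$ be the largest integer with $5T\cdot4^{S-1}\le r$. Then $S\ge1$. Put $N_i=4^{S-1-i}$ for $0\le i<S$.

Start with $N_0$ blocks, each with $2T$ vertices of price 0, and perform rounds $i=0,\dots,S-1$. Round $i$ makes $T$ growth steps on $N_i$ blocks. The vertices added in its step $t$ get price $2^i(T+t)$. Between two rounds, join the blocks end to end in groups of four by new edges. The finished core $G$ is a path, and the prices increase strictly from one growth step to the next.

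Let $U$ be the largest price, and form the tree $G^U$. Every nonempty tail has two edges. The number of vertices is $2TN_0+6T\sum_iN_i\le10TN_0$, so no matching is larger than $r$.

Consider the stage after step $t$ of round $i$, where $1\le t<T$, and take $\mu=2^i(2T+2t+1)$. The term of a vertex in $\Phi_\mu$ is at least $2^{i-1}$ if the vertex is in $V$, and at most $-2^{i-1}$ otherwise.

Put $k=|V|/2+\Lambda$, and apply Theorem 4 to the perfect matching of $V$. Its extension is $k$-maximal, so $f(k)$ is the total price of the core vertices outside $V$. Therefore
$$f(k)\le\sum_{j\ge i}2TN_j\cdot2^{j+1}T\le8T^2\,2^iN_i.$$
Theorem 4 also shows that a matching of size $k$, whose core edges cover $X$, has weight at most $f(k)-2^{i-1}|X\triangle V|$. In an $\varepsilon$-chain we must thus have
$$|X\triangle V|\le16\varepsilon T^2N_i\le N_i/4.$$
So the core part of this matching is close to the stage.

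The sizes $k$ increase from stage to stage, and (∗) applies $T-2$ times in each round. The length is at least $S(T-2)TN_0$. By the choice of $S$ we have $TN_0>r/20$ and $4^S>r/(5T)\ge r\sqrt\varepsilon$. Together with $S\ge1$, this proves B. ∎

## 10. The Time Needed to Find All the Weights

An algorithm which reports only the numbers $f(k)$ need not write down a chain. We finally show that the factor $\sqrt{rU}$ remains, at least conditionally. The reduction opens and closes terminals by pendant edges, a device used for incremental matching by Dahlgaard [10]. Here the prices take the place of the updates.

**Theorem 9.** Suppose we are given a directed graph with $m$ arcs and $O(m)$ vertices, pairs of vertices $(a_1,b_1),\dots,(a_T,b_T)$, and an integer $U\ge1$. In time $O(m+T+T^2/U)$ we can construct a bipartite graph with integer weights from $0$ to $U$, with the following property. From its numbers $f(k)$ we can decide for all $t$, within the same time bound, whether $b_t$ is reachable from $a_t$.

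**Proof.** For each vertex $v$, the core $G$ has vertices $v^-$ and $v^+$ of price 0, joined by an edge. These edges form a matching $B$. Each arc $uv$ gives an edge $u^+v^-$.

For each $j$, add *terminals* $x_j$ and $y_j$ of price $2j-1$, joined to $a_j^-$ and $b_j^+$ respectively. Give each of these two terminals a pendant edge to a new vertex of price $2j+1$. The core is bipartite, and $G^U$ has the stated size.

Fix $t$ and take $\mu=4t$. A pendant edge of index $j$ contributes $4(t-j)$ to $\Phi_\mu$ if $j\le t$, and at most 0 otherwise. The matching $M_0$ formed by $B$ and the pendant edges of index less than $t$ has
$$\Phi_\mu(M_0)=4t|B|+4t(t-1).$$

Let $M$ be any core matching, and let $M'$ be $M$ without these pendant edges of any index. Charge each terminal $z$ covered by $M'$ the amount $\min(c(z),\mu)$. If its index $j$ is less than $t$, also charge it the contribution $4(t-j)$ of its excluded pendant edge. The charge is $2t-1$ for index $t$, and at least $2t+1$ for every other index. Moreover,
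$$\Phi_\mu(M)-\Phi_\mu(M_0)\le4t(|M'|-|B|)-(\text{sum of the charges}).$$

The set $M'\triangle B$ contains at least $|M'|-|B|$ vertex-disjoint augmenting paths for $B$. Each joins some $x_i$ to some $y_j$ and traces a directed path from $a_i$ to $b_j$. Its two charges add up to at least $4t$, unless $i=j=t$, when they add up to $4t-2$.

The displayed difference is therefore at most 2, and at most 0 if $b_t$ is not reachable from $a_t$. If it is reachable, augmenting $M_0$ along a corresponding path gives the difference 2. Both $M_0$ and this matching cover only vertices of price at most $\mu$. By Theorem 4,
$$\max_k\,(f(k)+4tk)-A_{4t}-\Phi_{4t}(M_0)$$
is 2 if $b_t$ is reachable from $a_t$, and 0 otherwise. By (K2), one scan of the gains finds the maxima for all $t$. ∎

The *$k$-cycle hypothesis* [11] states that for every $\delta>0$ there is a fixed cycle length such that no algorithm detects cycles of that length, in directed graphs with $m$ arcs, in time $O(m^{2-\delta})$. We take it to include randomized algorithms.

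**Theorem 10.** Fix $0\le\alpha\le1$. For bipartite graphs with $m$ edges and integer weights from $0$ to $m^\alpha$, all the numbers $f(k)$ can be found with high probability in time $m^{(3+\alpha)/2+o(1)}$. If the $k$-cycle hypothesis holds, they cannot be found in time $O(m^{(3+\alpha)/2-\delta})$ for any $\delta>0$.

**Proof.** Put $U=\lfloor m^\alpha\rfloor$. If $\mu$ is half an odd integer, a matching maximizing $w(I)+\mu|I|$ has as many edges as there are gains greater than $-\mu$. By Theorem 3 and (3), the gains take $O(\sqrt{rU})$ integer values in $[-rU,U]$. Bisection on $\mu$ finds these values and their multiplicities by solving $O(\sqrt{rU}\log(2rU))$ maximum weight matching problems.

Each of these is a minimum cost flow problem with $O(m)$ arcs and, after doubling, polynomially bounded integer data. Such problems can be solved with high probability in time $m^{1+o(1)}$ [12]. Since $r\le m$, the first statement follows.

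Suppose now that the faster algorithm exists. We may assume $\delta\le1/2$. Apply Theorem 9 with $T=\lceil m^{(1+\alpha)/2}\rceil$. The constructed graph has $O(m)$ edges, and at least $m$, so its weights are in the allowed range. Any $O(m)$ reachability questions can thus be answered in $O(m^{(1-\alpha)/2})$ batches. Allowing for repetitions to reduce the error probability, the total time is $O(m^{2-\delta}\log m)$.

To detect a cycle of any fixed length $h$, use colour coding [13]. Colour the vertices at random with the residues modulo $h$, and keep only the arcs which raise the colour by one. Split each vertex of colour 0 into a copy with its outgoing arcs and a copy with its incoming arcs. Add isolated arcs, if needed, to restore the number $m$. For each split vertex, ask whether the second copy is reachable from the first.

A positive answer gives a cycle of length $h$. A given cycle of that length produces a positive answer with probability at least $h^{-h}$. A constant number of trials therefore suffices for every fixed $h$, contrary to the hypothesis. ∎
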